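# Limits of segmentation for genomic inference under slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of association between genomic features often rest on a piecewise stationary model, in which $n$ positions form $U$ stationary segments and the strong mixing numbers are $O(k^{-\beta})$. The theory of Bickel et al. (2010) allows every $\beta>0$ and every $U=o(n)$. We ask how many segments a test can afford when the change points are known.

For $\beta<1/2$, put $U_*=n^{4\beta/(1+2\beta)}$. If $U=o(U_*)$, a clipped shift test holds its asymptotic level uniformly over the model. It loses no local power to the oracle overlap test at nondegenerate nulls with mixing exponent above $1/2$. For $\beta>1/2$ the same holds whenever $U=o(n)$.

For $\beta<1/2$ and segments of equal length $\ell\to\infty$, we prove two lower bounds for all tests. First, if $\beta\ge(\sqrt3-1)/2$ and $U/U_*\to\infty$, no valid test has asymptotic power above its level against i.i.d. pairs of fair signs with correlation $\tau/\sqrt n$. For smaller $\beta$ this holds once $U\gg n^{(4+4\beta)/(5+4\beta)}$. Second, let the correlation vary between segments within $[0,\ell^{-1/2}]$, and impose no variance bound on the null. Then, for every $\beta<1/2$, the smallest average correlation detectable with vanishing errors is $n^{-1/2}\max\{1,(U/U_*)^{1/2}\}$, up to a factor $n^{o(1)}$.

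## 1. Introduction

### 1.1. Background

Do two annotations of the genome overlap more than chance would allow? To give "chance" a meaning, Bickel et al. (2010) modeled the genome as a concatenation of $U$ stationary segments, with mixing numbers $m(k)\le ck^{-\beta}$. Their Theorem 4.9, on testing independence, is stated for all $\beta>0$ and all $U=o(n)$. Small exponents are of real interest, since slowly decaying correlations have long been reported in DNA [Peng et al. (1992)].

We show that no method can have both of these allowances. The obstacle remains when the segmentation is given. Each segment then carries honest evidence about association, but slow mixing limits how much of this evidence can be pooled.

- For $\beta<1/2$ and $U=o(U_*)$, pooling is possible with no loss of local power. For $\beta>1/2$, the condition $U=o(n)$ is enough (Theorem 4.2).
- For $(\sqrt3-1)/2\le\beta<1/2$ and equal segments, $U_*$ is a sharp threshold. Beyond it, independent features can reproduce, in total variation, i.i.d. pairs with correlation $\tau/\sqrt n$ (Theorem 4.3).
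- For every $\beta<1/2$ and equal segments, $U_*$ determines the minimax separation exponent against weak associations that vary between segments (Theorem 4.5).

The closest earlier methods are the shift tests of Harris (2020) and Yuan and Shou (2024). They need no mixing, but they require one series to be stationary throughout, so here they apply to one segment at a time. We borrow their comparison of shifted windows. Chwialkowski and Gretton (2014) studied shift calibration for stationary mixing series.

On the negative side, Yao (2026) and Yao and Zhou (2026) proved that independence is not consistently testable among stationary ergodic processes, using periodic components with random phases. Our first lower bound also uses random phases. It must, however, obey a prescribed mixing rate and imitate an i.i.d. alternative at the $n^{-1/2}$ scale. Hiding a mean in a rare event goes back to Bahadur and Savage (1956). We know of no earlier bound on the number of segments that a test can afford under slow mixing.

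Section 2 fixes the model, Section 3 gives the two inequalities behind our tests, and Section 4 contains the main results. All proofs are in the supplement that follows.

### 1.2. A motivating example

The order $U_*$ can be guessed from tandem repeats. Let segments have length $\ell$. The mixing condition lets a feature repeat one segment over a stretch of $h$ positions with probability about $h^{-\beta}$. Two independent features do so on the same stretch with probability about $h^{-2\beta}$. There are $n/h$ stretches, so such a coincidence can be expected up to length $h=n^{1/(1+2\beta)}$.

That stretch contains
$$d_*=n^{1/(1+2\beta)}/\ell=\sqrt U\,(U/U_*)^{1/2}\tag{1.1}$$
segments, all reporting the same overlap. Their sum competes with the fluctuation of all the other segments when $d_*$ reaches $\sqrt U$, that is, when $U$ reaches $U_*$.

A tandem repeat is conspicuous, and a robust test could discard it. The work in our lower bounds is to make the coincidence look like true association.

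## 2. The piecewise stationary model

We code the two features by $X_k,Y_k\in\{-1,1\}$, $1\le k\le n$. Let $\mathcal F_a^b$ be generated by the pairs $(X_k,Y_k)$, $a\le k\le b$. Write
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(AB)-P(A)P(B)|,\qquad m(k)=\sup_l\alpha(\mathcal F_1^l,\mathcal F_{l+k}^n).$$
We keep the labels of Bickel et al. (2010).

- **A1.** The sequence of pairs is stationary on each of $U$ consecutive segments.
- **A2.** $m(k)\le ck^{-\beta}$ for all $k\ge1$, where $c,\beta>0$ are fixed.
- **A3.** $U/n\to0$.

The segments are known throughout. Their condition A4 follows from A3, and A5 is automatic for binary features. The null class $\mathcal P_0$ consists of all laws satisfying A1 and A2 under which $X$ and $Y$ are independent. Tests $\varphi_n$ are *valid at level* $\alpha\in(0,1/2)$ if
$$\limsup_n\sup_{P\in\mathcal P_0}E_P\varphi_n\le\alpha.$$

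Two further conditions are used only where stated. The first is their variance bound.

- **A6.** The covariance matrix $\Sigma_n$ of $n^{-1/2}\sum_k(X_k,Y_k,X_kY_k)$ satisfies $\varepsilon_0\le\|\Sigma_n\|\le\varepsilon_0^{-1}$.
- **E.** All segments have the same length $\ell=n/U$, and $\ell\to\infty$.

Define
$$U_*=\begin{cases}n^{4\beta/(1+2\beta)},&\beta<1/2,\\ n/\log n,&\beta=1/2,\\ n,&\beta>1/2.\end{cases}$$
With $\bar X_i,\bar Y_i$ the segment averages, the centered base pair overlap is
$$T_n=n^{-1/2}\sum_{i=1}^U\ \sum_{k\in\text{segment }i}(X_k-\bar X_i)(Y_k-\bar Y_i).$$
Under the true segmentation, the statistic $T_n^O$ of Bickel et al. equals $T_n/(4\bar I)$, where $\bar I$ is the fraction of positions covered by the first feature. The example of Section 1.2 takes the following exact form.

**Proposition 2.1.** *Let $\beta<1/2$, assume E, and let $U/U_*\to\lambda^2\in(0,\infty)$. There are laws in $\mathcal P_0$, satisfying A6, under which each feature consists of independent fair signs within every segment, and*
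$$T_n\Rightarrow Z_0+\lambda(Z_1+\dots+Z_\Pi).$$
*Here the $Z_j$ are standard normal, $\Pi$ is Poisson with positive mean, and all are independent.*

The limit is not Gaussian, so Theorem 4.9(1) of Bickel et al. fails as stated for $\beta<1/2$. Failures of the central limit theorem under slow mixing are classical [Davydov (1973)]. The question we pursue is whether some other test can succeed.

## 3. Degenerate statistics and a product inequality

For independent features, the mixing number of the pair is in general bounded only by the *sum* of the two mixing numbers [Bradley (2005)]. Suitably centered statistics see their *product*. If $B,B'$ are independent, call $\psi(B,B')$ *degenerate* when $E\psi(b,B')=E\psi(B,b')=0$ for all $b,b'$.

**Lemma 3.1.** *Let $(A,B)$ and $(A',B')$ be independent pairs of finitely valued random variables. If $\psi(B,B')$ is degenerate, then*
$$E\big|E[\psi(B,B')\mid A,A']\big|\le64\,\|\psi\|_\infty\,\alpha(A,B)\,\alpha(A',B').$$

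For $\psi(b,b')=u(b)v(b')$ this is elementary. We need it for nonlinear scores of long windows, with a constant free of the window length.

The proof rests on Grothendieck's inequality. It is the argument behind the direct product theorem for discrepancy [Lee, Shraibman and Špalek (2008); see also Cleve et al. (2008)]. Dehling and Philipp (1982) used Grothendieck's inequality for a different strong mixing bound.

The second lemma is a finite-sample form of the usual martingale approximation [cf. Dedecker and Rio (2000)].

**Lemma 3.2.** *Let $\psi_1,\dots,\psi_K$ be adapted to a filtration $(\mathcal G_j)$ that is trivial for $j\le0$. Suppose $|\psi_j|\le M_0$ and $E|E[\psi_j\mid\mathcal G_{j-k}]|\le\eta_k$ for all $j$ and $k\ge1$. Then, for every integer $q\ge1$,*
$$E\Big|\sum_{j=1}^KE[\psi_j\mid\mathcal G_{j-1}]\Big|\le K\eta_q+\Big(8KM_0\sum_{k<q}\eta_k\Big)^{1/2}.$$

## 4. Shift based methods and their limits

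### 4.1. Description of the algorithm

Write $[z]_M=\max\{-M,\min(z,M)\}$.

**Algorithm 4.1.** Choose a window length $L$ and a clipping level $M$. Put $g=\lfloor L/M\rfloor$ and $w=L-2g$.

1. Cut each segment into as many consecutive windows of length $L$ as fit. Number the windows $1,\dots,K$ from left to right.
2. Suppose window $j$ starts at position $a+1$. For $0\le s,t<g$, let $Z_j(s,t)$ be $\sqrt w$ times the sample covariance, with divisor $w$, of $(X_{a+s+k})_{k=1}^w$ and $(Y_{a+t+k})_{k=1}^w$.
3. Form
$$\psi_j=\frac1g\sum_s[Z_j(s,s)]_M-\frac1{g^2}\sum_{s,t}[Z_j(s,t)]_M.$$
4. With $V=K^{-1}\sum_j\psi_j^2$, reject independence if
$$S_n=\frac{K^{-1/2}\sum_j\psi_j}{(V+1/M)^{1/2}}>z_{1-\alpha}.$$

Under $\mathcal P_0$, each $\psi_j$ is exactly degenerate. Indeed, for fixed $X$, stationarity of $Y$ makes the mean of $[Z_j(s,t)]_M$ free of $t$, and likewise with the roles exchanged.

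With $\Lambda=\min(K,U_*/K)$, we require
$$UL/n\to0,\qquad K/U_*\to0,\qquad M\to\infty,\qquad M\le\log\Lambda.\tag{4.1}$$
These conditions can be met whenever $U=o(U_*)$, by taking $L=\lfloor n/\sqrt{UU_*}\rfloor$ and $M=\log\Lambda$.

### 4.2. Consistency with the true segmentation

**Theorem 4.2.** *Let $\beta>0$ and $U=o(U_*)$, with arbitrary segment lengths, and assume (4.1).*

*(a) Algorithm 4.1 is valid at level $\alpha$.*

*(b) Consider a sequence of null laws satisfying A1, and A2 with some fixed constant and some exponent $\beta'>1/2$. Suppose $\sigma_n^2=\operatorname{Var}T_n$ is bounded away from zero. Then $T_n/\sigma_n\Rightarrow N(0,1)$, and $S_n-T_n/\sigma_n\to0$ in probability.*

Part (a) needs no assumption on variances. By part (b), under every alternative contiguous to such a null, the algorithm has the same limiting power as the oracle test based on $T_n/\sigma_n$. Part (b) also shows that the overlap statistic is asymptotically Gaussian for all exponents above $1/2$ and all $U=o(n)$.

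### 4.3. A lower bound for constant association

Let $P_\rho$ be the law under which the pairs $(X_k,Y_k)$ are i.i.d., with fair marginals and $EX_kY_k=\rho$. Put
$$\gamma(\beta)=\max\Big\{\frac{4\beta}{1+2\beta},\ \frac{4+4\beta}{5+4\beta}\Big\}.$$
For $\beta<1/2$ we have $\gamma(\beta)<1$. The first term is the maximum exactly when $\beta\ge(\sqrt3-1)/2\approx0.366$.

**Theorem 4.3.** *Let $\beta<1/2$, assume E, and let $U/n^{\gamma(\beta)}\to\infty$. For every $\tau,\delta>0$ there is $\varepsilon_0>0$ such that, for all large $n$, the law $P_{\tau/\sqrt n}$ is within total variation $\delta$ of a mixture of laws in $\mathcal P_0$ that satisfy A6. Consequently, every test valid at level $\alpha$ has limiting power at most $\alpha$ against $P_{\tau/\sqrt n}$.*

The alternative here has no serial dependence and no inhomogeneity. Even so, the association seen throughout the genome is an accident of two independent features.

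**Corollary 4.4.** *Let $(\sqrt3-1)/2\le\beta<1/2$, assume E, and fix $\tau>0$. The best limiting power of a valid test against $P_{\tau/\sqrt n}$ is*
$$\Phi(\tau-z_{1-\alpha})\quad\text{if }U/U_*\to0,\qquad\qquad\alpha\quad\text{if }U/U_*\to\infty.$$

Thus the power falls from the Neyman–Pearson bound to the level. For $\beta<(\sqrt3-1)/2$ we do not locate the threshold for this particular alternative. Theorems 4.2 and 4.3 place it between $U_*$ and $n^{\gamma(\beta)}$.

### 4.4. The separation rate for varying association

In a piecewise stationary model the association may itself change between segments. For such alternatives, $U_*$ gives the right exponent for every $\beta<1/2$.

Under E, let $\mathcal P_1(r)$ consist of the laws under which the pairs $(X_k,Y_k)$ are independent, with fair marginals, and $EX_kY_k=\rho_i$ on segment $i$, where
$$0\le\rho_i\le\ell^{-1/2},\qquad U^{-1}\sum_i\rho_i\ge r.$$
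The upper bound on $\rho_i$ says that no single segment reveals the association. Define
$$\mathcal R_n(r)=\inf_\varphi\Big\{\sup_{\mathcal P_0}E\varphi+\sup_{\mathcal P_1(r)}E(1-\varphi)\Big\},\qquad r_*=n^{-1/2}\max\{1,(U/U_*)^{1/2}\}.$$

**Theorem 4.5.** *Let $\beta<1/2$, assume E, and let $0<r\le\ell^{-1/2}$.*

*(a) If $r/r_*\to\infty$, then $\mathcal R_n(r)\to0$.*

*(b) If $r\le n^{-\epsilon}r_*$ for some fixed $\epsilon>0$, then $\liminf_n\mathcal R_n(r)>0$. This holds even if the null is restricted to features that are independent fair signs within every segment.*

Condition A6 is not imposed here. A known variance bound would let Chebyshev's inequality give a conservative test at the scale $n^{-1/2}$. Theorem 4.3 shows that this test cannot be made efficient over all such bounds. We have not removed the factor $n^{-\epsilon}$ in (b), and the positive lower limit we obtain depends on $\epsilon$.

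## Supplement: proofs

The letter $C$ denotes constants that depend only on the constants in A2.

### S.1. Proofs of Lemmas 3.1 and 3.2

We use the factorization form of Grothendieck's inequality [Pisier (2012), Theorem 2.1]. Suppose a real matrix $D$ satisfies $|u^TDv|\le\delta$ whenever $\|u\|_\infty,\|v\|_\infty\le1$. Then there are probability vectors $\mu,\nu$ with
$$|u^TDv|\le2\delta\,\|u\|_{L^2(\mu)}\|v\|_{L^2(\nu)}\quad\text{for all }u,v.$$

*Proof of Lemma 3.1.* Let $D(a,b)=P(A=a,B=b)-P(A=a)P(B=b)$, and define $D'$ likewise. The usual covariance inequality allows $\delta=4\alpha(A,B)$. Hence
$$D(a,b)=\sqrt{\mu(a)}\,O(a,b)\sqrt{\nu(b)},\qquad\|O\|_{\rm op}\le8\alpha(A,B),$$
and similarly for $D'$.

Write the law of each pair as $D$ or $D'$ plus a product law. By degeneracy, every term containing a product law vanishes, so
$$E[f(A,A')\psi(B,B')]=\sum_{a,b,a',b'}D(a,b)D'(a',b')f(a,a')\psi(b,b').$$
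Since $\|O\otimes O'\|_{\rm op}=\|O\|_{\rm op}\|O'\|_{\rm op}$, this is at most
$$64\,\alpha(A,B)\,\alpha(A',B')\,\|f\|_{L^2(\mu\times\mu')}\|\psi\|_{L^2(\nu\times\nu')}.$$
Maximize over $|f|\le1$. ∎

*Proof of Lemma 3.2.* Put $a_j=E[\psi_j\mid\mathcal G_{j-1}]-E[\psi_j\mid\mathcal G_{j-q}]$. The sum of the subtracted terms has $L^1$ norm at most $K\eta_q$.

For $i\le j$ and $k=j-i+1$, the variable $a_i$ is $\mathcal G_{j-k}$-measurable and bounded by $2M_0$. The conditional mean $E[a_j\mid\mathcal G_{j-k}]$ vanishes for $k\ge q$, and otherwise has $L^1$ norm at most $\eta_k+\eta_q\wedge\eta_k\le2\eta_k$, by Jensen's inequality. Hence $E(\sum_ja_j)^2\le8KM_0\sum_{k<q}\eta_k$. ∎

### S.2. Proof of Theorem 4.2 and Corollary 4.4

**Part (a).** Take any sequence of laws in $\mathcal P_0$. By (4.1), $K\sim n/L$, $\Lambda\to\infty$, and $g\ge\Lambda/(2M)$ eventually. Every power of $M$ is negligible compared with every positive power of $\Lambda$.

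Let $\mathcal G_j$ be generated by both features up to the last position used by $\psi_j$. The positions used by $\psi_{j+k}$ lie at least $(k-1)L+g\ge kg$ further on. By Lemma 3.1, Lemma 3.2 applies with
$$M_0=2M,\qquad\eta_k=CM(kg)^{-2\beta}.$$

Let $q=\lceil\sqrt K\rceil$ and $\Delta=g^{-2\beta}\sum_{k\le q}k^{-2\beta}$. For $\beta<1/2$,
$$\Delta\le CMK^{1/2+\beta}n^{-2\beta}=CM(K/U_*)^{1/2+\beta}.$$
For $\beta\ge1/2$, we have $\Delta\le CMK/U_*$. In all cases $\Delta\le CM\Lambda^{-1/2}$. Put $b_j=E[\psi_j\mid\mathcal G_{j-1}]$. Since $\sqrt K\eta_q\le\sum_{k\le q}\eta_k$, Lemma 3.2 gives
$$K^{-1/2}E\Big|\sum_jb_j\Big|\le CM(\Delta+\sqrt\Delta)=o(M^{-1}).\tag{S.1}$$

Let $v=EV$. The ordinary covariance inequality gives $\operatorname{Var}V\le CM^4(K^{-1}+g^{-\beta})$. Also $E|(\psi_j-b_j)^2-\psi_j^2|\le6M\eta_1$. Therefore
$$E|V-v|+E\Big|K^{-1}\sum_j(\psi_j-b_j)^2-v\Big|=o(M^{-1}).\tag{S.2}$$

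The martingale differences $e_j=(\psi_j-b_j)/\{K(v+1/M)\}^{1/2}$ are bounded by $4M^{3/2}K^{-1/2}\to0$. Pass to a subsequence along which $v/(v+1/M)\to\sigma^2\in[0,1]$. By (S.2), $\sum_je_j^2\to\sigma^2$ in $L^1$.

A martingale array whose increments tend uniformly to zero, and whose sum of squares tends in probability to a positive constant, is asymptotically normal with that variance [McLeish (1974)]. If $\sigma=0$, then $\sum_je_j\to0$ in $L^2$. In either case, (S.1) and (S.2) give $S_n\Rightarrow N(0,\sigma^2)$. Since $\sigma\le1$ and $z_{1-\alpha}>0$, part (a) follows.

**Part (b).** The calculations above apply with $\beta'$ in place of $\beta$. Write $X^\circ=X-EX$ and $Y^\circ=Y-EY$. The autocovariances of either feature are bounded in absolute value by
$$\Gamma_{jk}=\Gamma(j-k)=\min\{1,C|j-k|^{-\beta'}\},$$
and $\sum_k\Gamma(k)^2<\infty$.

*Step 1: a bilinear bound.* Let $H$ be an $n\times n$ matrix with absolute row and column sums at most 6, and let $|H|$ be its entrywise absolute value. By independence,
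$$E(X^{\circ T}HY^\circ)^2\le\big\langle\Gamma|H|,\,|H|\Gamma\big\rangle_F.$$
Split $\Gamma$ into the diagonals within distance $q$ of the main one and the rest. The first part has operator norm at most $2q+1$, and $\||H|\|_{\rm op}\le6$. Thus
$$\|X^{\circ T}HY^\circ\|_2\le(2q+1)\|H\|_F+6\Big(n\sum_{|k|>q}\Gamma(k)^2\Big)^{1/2}.\tag{S.3}$$
In particular, the left side is $o(\sqrt n)$ whenever $\|H\|_F^2=o(n)$.

*Step 2: the statistic without clipping.* Let $\psi_j^\circ$ be $\psi_j$ computed without clipping. Write
$$\sqrt w\sum_j\psi_j^\circ=X^TAY,\qquad\sqrt n\,T_n=X^TBY.$$
Both matrices annihilate, on either side, all vectors that are constant on segments. So $X,Y$ may be replaced by $X^\circ,Y^\circ$. The absolute row and column sums of $B$ are at most 2, and $\|B-I\|_F^2=U$.

On each window, $A$ is a signed sum of four nonnegative matrices with row and column sums at most 1:

- a diagonal matrix, equal to the identity outside at most $3g$ entries;
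- a matrix with entries at most $1/g$ and total sum $w$;
- two averages of rank-one matrices of Frobenius norm 1, which come from the sample means.

Fewer than $UL$ positions lie outside the windows. Hence
$$\|A-I\|_F^2\le CK(g+L/g)+UL=o(n).$$
Apply (S.3) to $B$ and to $A-B$, and use $Kw\sim n$. This shows that $\sigma_n$ is bounded and that $K^{-1/2}\sum_j\psi_j^\circ-T_n\to0$ in $L^2$.

*Step 3: clipping is negligible.* We first show that
$$\max_{j,s,t}\big\|Z_j(s,t)-[Z_j(s,t)]_M\big\|_2\to0.\tag{S.4}$$
Put $\xi_k=X^\circ_{a+s+k}Y^\circ_{a+t+k}$. The difference between $Z_j(s,t)$ and $w^{-1/2}\sum_k\xi_k$ has second moment at most $w^{-1}(\sum_{|k|<w}\Gamma(k))^2\to0$.

Let $\mathcal H_k$ be generated by the factors of $\xi_1,\dots,\xi_k$. Fix $q$ and put $\xi_k'=E[\xi_k\mid\mathcal H_{k-q}]$. The sum $w^{-1/2}\sum_k(\xi_k-\xi_k')$ splits into $q$ martingales with bounded increments, so its $L^4$ norm is at most $C\sqrt q$. Lemma 3.1 gives $|E\xi_i'\xi_k'|\le C(q+|k-i|)^{-2\beta'}$, so
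$$E\Big(w^{-1/2}\sum_k\xi_k'\Big)^2\le Cq^{1-2\beta'}.$$
The map $z\mapsto z-[z]_M$ is 1-Lipschitz and bounded in absolute value by $z^2/M$. The norm in (S.4) is therefore at most $Cq/M+Cq^{1/2-\beta'}+o(1)$. Letting $n\to\infty$ and then $q\to\infty$ proves (S.4).

Now $\zeta_j=\psi_j^\circ-\psi_j$ is degenerate and bounded by $2\sqrt L$, and $\max_jE\zeta_j^2\to0$ by (S.4). By Lemma 3.1,
$$\sum_{k\ge1}|E\zeta_j\zeta_{j+k}|\le CL\sum_{k\ge1}\{g+(k-1)L\}^{-2\beta'}\le C(Lg^{-2\beta'}+L^{1-2\beta'})\to0.$$
Thus $K^{-1/2}\sum_j\psi_j-T_n\to0$ in $L^2$.

Finally, $|E(\sum_j\psi_j)^2/K-v|\le CM^2g^{-2\beta'}\to0$. So $v-\sigma_n^2\to0$, and $\sigma=1$ in part (a). Together with (S.2), this proves both assertions. ∎

*Proof of Corollary 4.4.* Under i.i.d. independent fair signs, $\sigma_n\to1$, and the log likelihood ratio of $P_{\tau/\sqrt n}$ is $\tau T_n-\tau^2/2+o_p(1)$. If $U/U_*\to0$, Theorem 4.2 and Le Cam's third lemma give limiting power $\Phi(\tau-z_{1-\alpha})$. This is also the Neyman–Pearson bound. The other case is Theorem 4.3. ∎

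### S.3. Stretches, and proof of Proposition 2.1

All our examples group the segments into $N=\lfloor U/d\rfloor$ independent *stretches* of $d$ segments. Leftover segments carry independent fair signs. Then $m(k)=0$ for $k\ge d\ell$.

For smaller $k$ we use a simple fact. If a law is within total variation $\delta$ of one that makes two $\sigma$-fields independent, then their coefficient $\alpha$ is at most $3\delta$. Only the stretch containing both $l$ and $l+k$ has to be changed.

For Proposition 2.1 and Theorem 4.5(b), take
$$d=\lfloor d_*\rfloor,\qquad p=c_0n^{-\beta/(1+2\beta)},\qquad c_0=\min(c,1)/6.\tag{S.5}$$
In both uses $d\to\infty$, so $Np^2\to c_0^2$. In each stretch, each feature is independently *active* with probability $p$, and otherwise consists of independent fair signs. Whatever an active feature does, $m(k)\le6p\le ck^{-\beta}$ for $k<d\ell$, so A2 holds. The number of stretches in which both features are active tends in law to a Poisson variable with mean $c_0^2$.

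*Proof of Proposition 2.1.* An active feature draws one uniform $\xi\in\{-1,1\}^\ell$ and writes $\xi,-\xi,\xi,\dots$ on the successive segments of its stretch. Every segment is uniform, so A1 holds.

Unless both features are active, the products $X_kY_k$ in a stretch are independent fair signs. If both are active, with vectors $\xi$ and $\xi'$, the stretch contributes
$$\frac d{\sqrt U}\cdot\frac{\langle\xi,\xi'\rangle}{\sqrt\ell}$$
to $n^{-1/2}\sum_kX_kY_k$. By (1.1), $d/\sqrt U\to\lambda$. The centering term in $T_n$ has second moment at most $(U+Nd^2p^2)/n\to0$. This gives the stated limit. Finally, $\Sigma_n\to\operatorname{diag}(1,1,1+\lambda^2c_0^2)$, which gives A6. ∎

### S.4. Proof of Theorem 4.3

Fix a number $M$ and an integer $R$, to be chosen large. Put
$$d=\lceil R^{3/2}\sqrt U\rceil,\qquad p^2=2M\tau/\sqrt U.$$
The two parts of the hypothesis on $U$ say exactly that
$$p(d\ell)^\beta\to0,\qquad p\,\ell^{1+\beta}\to0.\tag{S.6}$$
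Densities and $L^2$ norms below refer to uniform measure.

*Step 1: a score with zero shift averages.* Let $S$ be the cyclic shift on $\{-1,1\}^\ell$ and $Z(x,y)=\ell^{-1/2}\langle x,y\rangle$. Define
$$h(x,y)=[Z(x,y)]_M-\frac1\ell\sum_{s=0}^{\ell-1}[Z(x,S^sy)]_M.$$
Then $|h|\le2M$. Averaging $h$ over the shifts of either argument gives zero, and hence so does integrating out either argument.

Shift averaging is an orthogonal projection, and it sends $Z$ to a function of norm $\ell^{-1/2}$. Since $EZ^4\le3$,
$$\|h\|\le1,\qquad\|h-Z\|\le2/M+\ell^{-1/2}.\tag{S.7}$$

*Step 2: the null laws.* The parameter $\omega$ assigns to each segment $i$ a label $j_i\in\{1,\dots,R\}$ and two words $x_i^*,y_i^*\in\{-1,1\}^\ell$. For a word $x^*$, let
$$\nu_{x^*}=p\sum_{s=0}^{\ell-1}\delta_{S^sx^*}+(1-p\ell)\,\mathrm{Unif}.$$
This law is shift invariant, hence stationary.

In each stretch, the first feature draws a state $\theta\in\{0,\dots,R\}$, with $P(\theta=j)=p$ for $j\ge1$. Given $\theta$, its segments are independent. Segment $i$ equals $x_i^*$ if $\theta=j_i$, and has law $(\nu_{x_i^*}-p\delta_{x_i^*})/(1-p)$ otherwise. Equivalently, its conditional law is
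$$\nu_{x_i^*}+e_{j_i}(\theta)(\delta_{x_i^*}-\nu_{x_i^*}),\qquad e_j(\theta)=\frac{1\{\theta=j\}-p}{1-p}.\tag{S.8}$$
The second feature is built independently in the same way, from its own state $\theta'$ and the words $y_i^*$.

The features are independent. Segment $i$ of the first has law $\nu_{x_i^*}$, and likewise for the second, so A1 holds.

With probability at least $1-2Rp$ both states are 0, and the segments of the stretch are then independent. In state 0, each segment has a uniform component of weight at least $1-p\ell$. Hence
$$m(k)\le6Rp\,1\{k<d\ell\}+6p\ell\,1\{k<\ell\}.$$
By (S.6), A2 holds for all large $n$ and every $\omega$.

*Step 3: the mixture.* Draw $\omega$ independently over segments. The label is uniform, and independently $(x_i^*,y_i^*)$ has density $1-h/(2M)$.

The kernel $x^*\mapsto\nu_{x^*}$ is symmetric. It preserves constants and annihilates $h$ in either argument. By (S.8), given $(\theta,\theta')$, the segments of a stretch are i.i.d. under the mixture, with density
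$$1+\kappa h,\qquad\kappa=-\frac1{2MR}\sum_{j=1}^Re_j(\theta)e_j(\theta').$$

Call $\mathcal C=\{\theta=\theta'\ne0\}$ a *collision*. It has probability $Rp^2$, and
$$\kappa=\frac{p1\{\theta\ne0\}+p1\{\theta'\ne0\}-Rp^2-1_{\mathcal C}}{2MR(1-p)^2}.$$
The probability of a collision in some stretch is at most
$$NRp^2\to2M\tau/\sqrt R.\tag{S.9}$$
We have $E\kappa=0$, while $\kappa\sim-1/(2MR)$ on $\mathcal C$. Therefore
$$\bar\kappa=E[\kappa\mid\mathcal C^c]\sim p^2/(2M)=\tau/\sqrt U.$$
For large $n$, $|\kappa|\le b:=2p/(MR)$ off $\mathcal C$, and $E[|\kappa|\mid\mathcal C^c]\le2p^2/M$. By Jensen's inequality,
$$\big|E[\kappa^k\mid\mathcal C^c]-\bar\kappa^k\big|\le8\tau b^{k-1}/\sqrt U\qquad(k\ge2).\tag{S.10}$$

*Step 4: the states cannot be seen.* Write $h_i$ for $h$ evaluated on segment $i$. Given no collision, a stretch has density $f$ below, which we compare with $f_0$:
$$f=E\Big[\prod_{i\le d}(1+\kappa h_i)\ \Big|\ \mathcal C^c\Big],\qquad f_0=\prod_{i\le d}(1+\bar\kappa h_i).$$
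Products of the $h_i$ over distinct index sets are orthogonal, and the terms of degrees 0 and 1 in $f-f_0$ vanish. By (S.10),
$$\|f-f_0\|^2\le\frac{64\tau^2}U\sum_{k\ge2}\frac{d^kb^{2k-2}}{k!}\le\frac{64\tau^2d}U\big(e^{db^2}-1\big).$$
Since $db^2\to8\tau/(M\sqrt R)$,
$$\limsup_nN\|f-f_0\|^2\le\chi:=64\tau^2\big(e^{8\tau/(M\sqrt R)}-1\big).$$

The part of $f_0$ of degree at least 2 has norm $O(d\bar\kappa^2)=O(1/N)$. So $\langle f-f_0,f_0\rangle=o(1/N)$. Also $1\le\|f_0\|^{2N}\le e^{\tau^2+o(1)}$. It follows that
$$\|f^{\otimes N}-f_0^{\otimes N}\|^2=\|f\|^{2N}-2\langle f,f_0\rangle^N+\|f_0\|^{2N}\le e^{\tau^2}(e^\chi-1)+o(1).\tag{S.11}$$

*Step 5: comparison with the alternative.* Under $P_{\tau/\sqrt n}$, a segment has density $1+\tau Z/\sqrt U$ plus a remainder of norm $O(1/U)$.

For densities $u\ge1/2$ and $u'$, we have $\int(\sqrt u-\sqrt{u'})^2\le2\|u-u'\|^2$. Apply this with $u=1+\bar\kappa h$ inside the stretches, and with $u=1$ on the $o(U)$ leftover segments. Squared Hellinger distance is subadditive over products, so by (S.7) the total is at most $8\tau^2/M^2+o(1)$.

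Combining this with (S.9) and (S.11), the mixture is within total variation
$$\frac{2M\tau}{\sqrt R}+\{e^{\tau^2}(e^\chi-1)\}^{1/2}+\frac{3\tau}M+o(1)$$
of $P_{\tau/\sqrt n}$. Choose $M$ and then $R$ to make this less than $\delta/2$.

*Step 6: condition A6.* Condition on the states and use the uniform components. This gives $\operatorname{Var}\sum_kX_k\ge n/4$ for all large $n$ and every $\omega$.

Under the mixture, each feature alone consists of independent fair signs. Moreover,
$$n^{-1}E\Big(\sum_kX_kY_k\Big)^2\le1+d\,E\kappa^2\le1+d\Big(\frac{Rp^2}{M^2R^2}+\frac{2bp^2}M\Big)=O(1).$$
So the prior mean of $\operatorname{tr}\Sigma_n$ is bounded. By Markov's inequality, for small enough $\varepsilon_0$, A6 holds outside a set of $\omega$ of prior probability at most $\delta/2$. Restricting the prior to the complement proves the first assertion. The second follows because $\delta$ is arbitrary. ∎

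### S.5. Proof of Theorem 4.5

**Part (a).** Let $w=\lfloor\ell/2\rfloor$. For segment $i$, starting at position $a+1$, put
$$F(s,t)=\sin\Big(w^{-1/2}\sum_{k=1}^wX_{a+s+k}Y_{a+t+k}\Big),$$
$$\psi_i=F(0,0)-F(0,1)-F(1,0)+F(1,1).$$

Under the null, $\psi_i$ is degenerate. Lemma 3.2 applies with $M_0=4$ and $\eta_k=C(k\ell)^{-2\beta}$. Take $q=\lceil d_*\rceil$ and note that $U(d_*\ell)^{-2\beta}=d_*$. Then $U\eta_q\le Cd_*$ and $U\sum_{k<q}\eta_k\le Cd_*^2$. Adding the martingale part,
$$\sup_{\mathcal P_0}E\Big|\sum_i\psi_i\Big|\le C(\sqrt U+d_*)\le CU\sqrt\ell\,r_*.$$

Under the alternative, the $\psi_i$ are independent. Changing the sign of every second pair $(X_k,Y_k)$ preserves the law and negates $F(0,1)$ and $F(1,0)$, so both have mean zero. With $t=w^{-1/2}$,
$$EF(0,0)=EF(1,1)=\operatorname{Im}(\cos t+\mathrm i\rho_i\sin t)^w.$$
This power has modulus at least $(1-t^2/2)^w\ge1/2$. Since $0\le\rho_i\le t$, its argument $w\arctan(\rho_i\tan t)$ lies between $(\pi/4)\rho_i\sqrt w$ and $\pi/2$ for large $\ell$. Hence $E\psi_i\ge\rho_i\sqrt w/2$.

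So $\sum_i\psi_i$ has mean at least $Ur\sqrt w/2$ and variance at most $16U$. Reject when it exceeds $Ur\sqrt w/4$. Both errors tend to zero, by the inequalities of Markov and Chebyshev.

**Part (b).** We may argue along subsequences. If $U\le U_*$, then $nr^2\to0$, so $P_r$ is within total variation $o(1)$ of independent fair signs. Assume therefore that $U>U_*$, and use the stretches of (S.5). Put
$$D=\lceil\ell n^\epsilon\rceil,\qquad k_0=\lceil2/\epsilon\rceil.$$
We will match $k_0$ moments, a standard device for lower bounds [Lepski, Nemirovski and Spokoiny (1999)].

*Step 1: the null laws.* The parameter $\omega$ assigns to each segment $i$ an injection $\iota_i:\{1,\dots,\ell\}\to\{1,\dots,D\}$ and sign vectors $\sigma_i,\sigma_i'\in\{-1,1\}^\ell$.

When active in a stretch, the first feature draws one uniform seed $\xi\in\{-1,1\}^D$. On each segment $i$ of the stretch it writes $(\sigma_{ik}\xi_{\iota_i(k)})_{k\le\ell}$. The second feature does the same, with $\sigma_i'$ and an independent seed $\xi'$. Since $\iota_i$ is injective, every segment is uniform. By Section S.3, these laws lie in $\mathcal P_0$.

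Draw $\omega$ independently over segments. Take $\iota_i$ and $\sigma_i$ uniform and independent. Draw $a_i$ uniformly from $[0,1]$, and let the products $\sigma_{ik}\sigma_{ik}'$ be i.i.d. signs with mean $a_i$, independent of $\iota_i$ and $\sigma_i$.

Now condition on the activity indicators and the seeds, and average over $\omega$. A stretch in which at most one feature is active consists of independent fair signs. In a stretch where both are active, the segments are i.i.d. On each of them, $X$ is uniform and independent of the vector $W=(X_kY_k)_k$. For any set $J$ of $k$ positions in the segment,
$$E\prod_{j\in J}W_j=\frac{u_k}{k+1}.\tag{S.12}$$
Here $u_k$ is the mean product of $k$ entries drawn without replacement from $(\xi_j\xi_j')_{j\le D}$.

*Step 2: moments of the sample.* Let $G=D^{-1/2}\sum_j\xi_j\xi_j'$ and $v_k=D^{k/2}u_k$. Multiplying a product of $k$ entries by the sum of all $D$ entries gives
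$$G\sqrt D\,u_k=ku_{k-1}+(D-k)u_{k+1}.$$
Equivalently,
$$(1-k/D)v_{k+1}=Gv_k-kv_{k-1},\qquad v_0=1,\quad v_1=G.\tag{S.13}$$

For large $n$ we have $\ell\le D/2$. Induction in (S.13) then gives
$$|v_k|\le(2|G|+2)^k\sqrt{k!}\qquad(k\le\ell).\tag{S.14}$$
The recursion also shows that, for each fixed $k$, $y_k=v_k/G^k\to1$ as $G,D\to\infty$.

There is a unique polynomial $Q$ of degree at most $k_0$ with
$$\int_0^1t^kQ(t)\,dt=\frac{y_k}{k+1},\qquad0\le k\le k_0.$$
It depends continuously on $(y_k)$, and it equals 1 when all $y_k=1$. Hence there is $G_0=G_0(\epsilon)\ge1$ such that $Q$ is a probability density on $[0,1]$ whenever $G\in[G_0,G_0+1]$ and $n$ is large. Its mean is $1/2$.

*Step 3: comparison with alternatives.* Fix such a $G$. On each segment of the stretch, draw $t_i$ independently from $Q$, and generate i.i.d. pairs with correlation $\rho_i=t_iG/\sqrt D$. For large $n$, $0\le\rho_i\le\ell^{-1/2}$.

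Again $X$ is uniform and independent of $W$, and the products in (S.12) now have mean $E\rho_i^k$. By construction this equals $u_k/(k+1)$ for $k\le k_0$.

Put $A=2G_0+4$. By Parseval's identity and (S.14), the squared $L^2$ distance between the two densities of $W$ is
$$\sum_{k=k_0+1}^\ell\binom\ell k\Big(\frac{u_k}{k+1}-E\rho_i^k\Big)^2\le4\sum_{k>k_0}\Big(\frac{A^2\ell}D\Big)^k=O(n^{-2-\epsilon}).$$
Summing total variation over the $d\le n$ segments gives $o(1)$, uniformly in $G\in[G_0,G_0+1]$.

Set $\rho_i=0$ outside the stretch. By (1.1), $d_*/(U\sqrt\ell)=r_*$. By Chebyshev's inequality, with probability tending to one,
$$U^{-1}\sum_i\rho_i\ge\frac d{4U\sqrt D}\ge\frac{n^{-\epsilon/2}r_*}{12}\ge r.$$

*Step 4: conclusion.* Let $\Omega$ be the event that both features are active in exactly one stretch, and that $G\in[G_0,G_0+1]$ there. Then
$$P(\Omega)\to c_1=c_0^2e^{-c_0^2}\{\Phi(G_0+1)-\Phi(G_0)\}>0.$$
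Given $\Omega$, the null mixture is within total variation $o(1)$ of a mixture over $\mathcal P_1(r)$. Hence every test satisfies
$$\sup_{\mathcal P_0}E\varphi\ge c_1\Big\{1-\sup_{\mathcal P_1(r)}E(1-\varphi)\Big\}-o(1).$$
Therefore $\liminf_n\mathcal R_n(r)\ge c_1$. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

Bickel, P. J., Boley, N., Brown, J. B., Huang, H. and Zhang, N. R. (2010). Subsampling methods for genomic inference. *Ann. Appl. Stat.* **4** 1660–1697.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

Chwialkowski, K. and Gretton, A. (2014). A kernel independence test for random processes. In *Proc. 31st International Conference on Machine Learning*.

Cleve, R., Slofstra, W., Unger, F. and Upadhyay, S. (2008). Perfect parallel repetition theorem for quantum XOR proof systems. *Comput. Complexity* **17** 282–299.

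Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory Probab. Appl.* **18** 312–328.

Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 1–34.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Lee, T., Shraibman, A. and Špalek, R. (2008). A direct product theorem for discrepancy. In *Proc. 23rd IEEE Conference on Computational Complexity* 71–80.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2** 620–628.

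Peng, C.-K., Buldyrev, S. V., Goldberger, A. L., Havlin, S., Sciortino, F., Simons, M. and Stanley, H. E. (1992). Long-range correlations in nucleotide sequences. *Nature* **356** 168–170.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49** 237–323.

Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.

Yao, S. and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biol.* **22** e3002758.
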